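# Sharp Stepsize Conditions for Iterate Convergence of SGD on Smooth Polyak–Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by overparameterized learning, we study whether stochastic gradient descent (SGD) converges to a single point when the minimizers are not isolated. Existing guarantees under Łojasiewicz-type inequalities cover stepsizes $\alpha_k\asymp k^{-\gamma}$ only for $\gamma>2/3$, whereas the Robbins–Monro conditions allow every $\gamma\in(1/2,1]$. We show that this gap cannot be closed. Among nonincreasing Robbins–Monro stepsizes, convergence on all smooth Polyak–Łojasiewicz (PL) functions holds if and only if $\sum_k\alpha_k^{3/2}<\infty$. Sufficiency extends to bounded trajectories on all smooth Kurdyka–Łojasiewicz functions. For necessity, we construct one coercive smooth PL function on $\mathbb R^3$ on which SGD with additive i.i.d. noise circles forever whenever the series diverges. For PL functions with $\beta$-Hölder Hessian and noise of bounded variance, the exact condition is $\sum_k\alpha_k^{(3+\beta)/2}<\infty$.

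## 1. Introduction

Stochastic gradient descent is the basic algorithm for training machine learning models. Given an objective $f:\mathbb R^d\to\mathbb R$, it generates the iterates

$$\theta_{k+1}=\theta_k-\alpha_k\big(\nabla f(\theta_k)+\xi_k\big),\qquad k=0,1,\ldots \tag{1}$$

where $\xi_k$ is zero-mean noise. The classical requirements on the stepsizes are $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$ (Robbins and Monro 1951). If $f$ is smooth and bounded below, they ensure that $f(\theta_k)$ converges and $\nabla f(\theta_k)\to0$ (Bertsekas and Tsitsiklis 2000). If $f$ is also convex and has a minimizer, they ensure that $\theta_k$ itself converges.

This paper concerns convergence of the *iterates* without convexity. The usual substitute for convexity is the PL inequality (Karimi et al. 2016), or more generally the Kurdyka–Łojasiewicz (KL) inequality. These conditions allow a continuum of minimizers, as in overparameterized networks (Liu et al. 2022). Different minimizers can give different predictors, so convergence of the training loss does not imply that training settles on a model.

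Without noise, such inequalities force convergence (Absil et al. 2005). With noise, the known results ask for more than the Robbins–Monro conditions. For $\alpha_k\asymp k^{-\gamma}$, Tadić (2015) requires $\gamma>3/4$, while Dereich and Kassing (2021) and Qiu et al. (2024) require $\gamma>2/3$. To our knowledge, it has been open whether the iterates converge for $\gamma\in(1/2,2/3]$, even for a smooth, globally PL function with additive i.i.d. noise.

**Our Contributions:** Our first result shows that

$$\sum_k\alpha_k^{3/2}<\infty \tag{2}$$

suffices for the convergence of bounded trajectories on every smooth KL function. This weakens the assumptions of earlier work on both the stepsizes and the Łojasiewicz-type inequality.

Our main result is the converse. We construct a single smooth, coercive PL function on which, for every stepsize sequence violating (2), the loss tends to zero while the iterates accumulate on an entire circle. The noise may be any i.i.d. sequence with a suitable covariance. The same construction determines the worst-case convergence rate of the iterates for $\gamma\in(2/3,1)$.

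Finally, we determine how additional smoothness changes the answer. A continuous Hessian does not help. A $\beta$-Hölder Hessian moves the critical exponent from $2/3$ to $2/(3+\beta)$, which reaches $1/2$ only when the Hessian is Lipschitz.

### 1.1. Challenges of Applying Existing Techniques

Near the minimizers of a PL function, $\nabla f(\theta_k)$ has size $\sqrt{\alpha_k}$. Łojasiewicz-type arguments bound the sum $\sum_k\alpha_k\|\nabla f(\theta_k)\|$, so they cannot go beyond (2). This does not indicate actual divergence, because the gradient points essentially toward the set of minimizers and its contributions should cancel. For sufficiently smooth objectives they do cancel, leaving a drift of order $\alpha_k^2$ per step along that set (Katzenberger 1991, Li et al. 2022).

Known counterexamples do not decide the question. The example of Absil et al. (2005) violates the Łojasiewicz inequality, and that of Ríos-Zertuche (2022) is nondifferentiable. Dereich and Kassing (2022) show that the continuous-time analogue of $\gamma=2/3$ is critical in a class of diffusions whose drift need not be a gradient. For SGD one cannot insert a rotating force, since a gradient field has zero circulation around every loop. The motion has to be extracted from zero-mean noise, at every noise level that the stepsizes produce.

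### 1.2. Multiscale Ratchet Technique

We perturb the valley $y^2/2$, where $y$ is the coordinate across the set of minimizers and $x$ is the coordinate along it. The construction has three steps.

**Step 1: A ratchet at one scale.** On two bands where $|y|$ has order $\ell$, we place two potentials of height $\mathcal O(\ell^2)$ and period $2\pi\ell$ in $x$. Each pushes $x$ forward on one half of the period. Neither can push it backward across a multiple of $\pi\ell$. Fluctuations of $y$ between the bands therefore transport $x$. This two-potential mechanism comes from the physics of Brownian motors (Chauwin et al. 1994, Reimann 2002).

**Step 2: Superposition of scales.** We repeat the ratchet at the scales $\ell=K^{-j}$. The Hessian stays bounded and the PL inequality survives. Since $K$ is an integer, finer ratchets respect the barriers of coarser ones. Only a coarser ratchet can undo progress.

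**Step 3: Gaussian comparison.** At stepsize $\alpha$, we rescale by the scale just above $\sqrt\alpha$ and compare the accumulated noise with Brownian motion. For large $K$, a forward move is far more likely than a visit to a coarser scale. The net drift has order $\alpha^{3/2}$ per step. Zhang et al. (2024) used diffusion scaling and reduction to Gaussian noise to show that a degree-one homogeneous nonlinearity creates a bias of order $\sqrt\alpha$ in contractive stochastic approximation. Here the effect acts in a direction with no restoring force, so it accumulates.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max(t,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The *duration* of a set of steps is the sum of their stepsizes. We set $S_n=\sum_{k<n}\alpha_k^{3/2}$. The constant $C$ may change from line to line.

**Paper organization.** Section 2 states the results for smooth objectives, and Section 3 treats objectives with a continuous Hessian. Section 4 gives the construction and outlines the proofs. Related work and complete proofs are in the appendices.

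## 2. SGD with Lipschitz Gradients

### 2.1. Model Setup

The initial point $\theta_0$ is deterministic, and $(\mathcal F_k)$ is a filtration. The following two assumptions hold throughout.

**Assumption 1 (Stepsizes).** The deterministic sequence $(\alpha_k)$ is nonincreasing, takes values in $(0,1/2]$, and satisfies $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 2 (Noise).** Each $\xi_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2$.

We say that $f$ is *PL* with constant $\mu>0$ if it attains its minimum $f^*$ and

$$\|\nabla f(\theta)\|^2\ge2\mu\,(f(\theta)-f^*),\qquad\forall\theta\in\mathbb R^d.$$

We say that $f$ is *KL* if for every $\bar\theta$ there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

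$$\psi'\big(f(\theta)-f(\bar\theta)\big)\,\|\nabla f(\theta)\|\ge1$$

for all $\theta$ near $\bar\theta$ with $0<f(\theta)-f(\bar\theta)<\eta$. The Łojasiewicz inequality is the case where $\psi$ is a multiple of a power.

### 2.2. A Sufficient Condition for Convergence

**Theorem 1 (Iterate Convergence).** Let $f$ be $L$-smooth and suppose that (2) holds.

1. If $f$ is KL, then almost surely on the event $\{\sup_k\|\theta_k\|<\infty\}$, the iterates converge to a critical point.
2. If $f$ is PL, then the iterates converge almost surely to a minimizer.

Qiu et al. (2024) assume the Łojasiewicz inequality and $\sum_k\alpha_k^2(\sum_{i\le k}\alpha_i)^{2r}<\infty$ for some $r>1/2$. Their stepsize condition implies (2) by the Cauchy–Schwarz inequality. The sequence $\alpha_k\asymp k^{-2/3}/\log k$ shows that the converse fails.

### 2.3. Nonconvergence under Additive I.I.D. Noise

Our main counterexample uses noise that does not depend on the iterate.

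**Assumption 3 ($\delta$).** The $\xi_k$ are i.i.d. with mean zero, and $\mathcal F_k=\sigma(\xi_0,\ldots,\xi_{k-1})$. The last coordinate of $\xi_k$ has variance $1$. The variances of the other coordinates sum to at most $\delta^2$.

**Theorem 2 (Nonconvergence).** There exist $\delta_0>0$ and functions $f_{\rm line}:\mathbb R^2\to\mathbb R$ and $f_{\rm disk}:\mathbb R^3\to\mathbb R$ with the following properties. Both are $2$-smooth and PL with $\mu=1/2$ and minimum value $0$, and $f_{\rm disk}$ is coercive. Suppose that Assumption 3($\delta$) holds with $\delta\le\delta_0$ and that $\sum_k\alpha_k^{3/2}=\infty$. Then the loss tends to zero almost surely on both functions, but:

1. On $f_{\rm line}$, from any initial point, $\|\theta_k\|\to\infty$ almost surely.
2. On $f_{\rm disk}$, from $\theta_0=(1,0,0)$, the iterates are almost surely bounded. With probability at least $1-16\delta^2\sum_k\alpha_k^2$, their set of limit points is a circle of radius at least $1/2$.

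The functions depend on neither the stepsizes nor the noise distribution. Part 1 includes nondegenerate Gaussian noise. With $\delta=0$, part 2 holds with probability one. It includes SGD on the average of the two smooth losses $f_{\rm disk}\pm y$, where $y$ is the last coordinate.

When (2) holds, the same drift limits the speed of convergence.

**Corollary 1 (Exact Rate).** Let $\alpha_k=a(k+1)^{-\gamma}$ with $\gamma\in(2/3,1)$, and let $\theta_\infty=\lim_k\theta_k$. On every smooth PL function, $\mathbb E\|\theta_k-\theta_\infty\|\in\mathcal O(k^{1-3\gamma/2})$. On $f_{\rm line}$, under Assumption 3($\delta_0$),

$$\liminf_{k\to\infty}k^{3\gamma/2-1}\|\theta_k-\theta_\infty\|>0\quad\text{almost surely.}$$

This rate is slower than the rate $k^{1/2-\gamma}$ that pure diffusion along the minimizers would give.

## 3. SGD with Continuous Hessians

The functions in Theorem 2 are not $C^2$. Continuity of the Hessian, however, does not change the threshold.

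**Theorem 3 (Continuous Hessian).** Fix a noise distribution on $\mathbb R^3$ satisfying Assumption 3($0$) and stepsizes with $\sum_k\alpha_k^{3/2}=\infty$. There is a $2$-smooth PL function of class $C^2$ on which, almost surely, the iterates started at $(1,0,0)$ are bounded and their limit points form a circle of radius at least $1$.

A Hölder modulus does change it.

**Theorem 4 (Hölder Hessian).** Let $\beta\in(0,1]$.

1. If $f$ is $L$-smooth and PL, $\nabla^2f$ is $\beta$-Hölder, and $\sum_k\alpha_k^{(3+\beta)/2}<\infty$, then the iterates converge almost surely to a minimizer.
2. For $\beta<1$, there is a $2$-smooth PL function on $\mathbb R^3$ with $\beta$-Hölder Hessian and the following property. Whenever $\sum_k\alpha_k^{(3+\beta)/2}=\infty$, there is noise satisfying Assumption 2 under which, almost surely, the iterates started at $(1,0,1)$ are bounded and their limit points form a circle of radius at least $1$.

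Unlike in Theorems 2 and 3, the noise in part 2 depends on the iterate and on the stepsize. It has bounded variance but is not uniformly bounded.

## 4. Proof Outline

### 4.1. Construction of the Objectives

Let $U_\pm(u)=-\frac12\sin2u\pm2\cos u$. The corresponding forces are $F_\pm=-U_\pm'=1\pm2\sin u-2\sin^2u$, and they satisfy

$$F_+\ge1\text{ on }[0,\pi],\qquad F_-\ge1\text{ on }[\pi,2\pi],\qquad F_\pm=1\text{ on }\pi\mathbb Z. \tag{3}$$

Fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ that vanishes outside $(1,4)$ and equals $1$ on $[2,3]$. Set

$$G(u,v)=b(|v|)\,U_+(u)+b(|v|-4)\,U_-(u).$$

Thus $G=U_+$ for $|v|\in[2,3]$, $G=U_-$ for $|v|\in[6,7]$, and $G=0$ unless $1<|v|<8$.

Take *scales* $\ell_1>\ell_2>\cdots$ such that $1/\ell_1$ and all ratios $\ell_j/\ell_{j+1}$ are integers of size at least $9$. Given *weights* $w_j\in[0,1]$, define

$$g(x,y)=\sum_{j\ge1}w_j\,\ell_j^2\,G(x/\ell_j,\;y/\ell_j).$$

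This function is $2\pi$-periodic in $x$. Its terms live on the disjoint bands $\ell_j\le|y|\le8\ell_j$, all contained in $\{|y|<1\}$. On the $j$-th band,

$$\|\nabla^ig(x,y)\|\le C_0\,w_j\,|y|^{2-i},\qquad i=0,1,2,3, \tag{4}$$

where $C_0$ is an absolute constant.

Write a point of $\mathbb R^3$ as $(z,y)$, where $z\in\mathbb R^2$ has polar coordinates $(r,\varphi)$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $0$ for $r\le1/4$ and to $1$ for $r\ge1/2$. Our objectives are

$$f_{\rm line}=\tfrac12y^2+\varepsilon g(x,y),\qquad f_{\rm plane}=\tfrac12y^2+\varepsilon\chi(r)g(\varphi,y),\qquad f_{\rm disk}=f_{\rm plane}+\tfrac12(r-1)_+^2.$$

Each is named after its set of minimizers. The absolute constant $\varepsilon\le1/(100C_0)$ is fixed in Lemma 1, which verifies smoothness and the PL inequality.

### 4.2. Proof Outline for Theorems 2 and 3

On these objectives, SGD leads to recursions of the form

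$$y_{k+1}=(1-\alpha_ka_k)y_k+\alpha_k\zeta_k,\qquad x_{k+1}=x_k-\alpha_k\lambda_k\,\partial_xg(x_k,y_k)+e_k. \tag{5}$$

Here $x_k$, $y_k$, $a_k\in[0.99,1.01]$ and $\lambda_k\in[\varepsilon/4,4\varepsilon]$ are $\mathcal F_k$-measurable, while $\zeta_k$ and $e_k$ are $\mathcal F_{k+1}$-measurable. The $\zeta_k$ are i.i.d. with mean $0$ and variance $1$, and $\zeta_k$ is independent of $\mathcal F_k$.

We say that $g$ is *$(w,K)$-tuned* to a stepsize $\alpha$ if it has a scale $\ell\in[\sqrt\alpha,K\sqrt\alpha)$ of weight at least $w$, and all larger scales are at least $K\ell$. In that case $\ell$ is the largest scale below $K\sqrt\alpha$.

**Proposition 1 (Noise-Induced Drift).** For each $w\in(0,1]$, there are an integer $K\ge16$ and constants $c,\delta_1>0$, depending only on $w$, with the following property. Suppose that (5) holds for $k\ge m$, with

$$|\mathbb E[e_k\mid\mathcal F_k]|\le B\alpha_k^2,\qquad\mathbb E[e_k^2\mid\mathcal F_k]\le\delta_1^2\alpha_k^2+B\alpha_k^4. \tag{6}$$

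Suppose also that $g$ is $(w,K)$-tuned to $\alpha_k$ for all integers $k\in[m,m']$, where $m'\le\infty$. Define

$$R_{m,m'}=\sup_{m\le n\le n'\le m'}\big\{c\,(S_{n'}-S_n)-(x_{n'}-x_n)\big\}.$$

If $\alpha_m\le\bar\alpha$, then

$$\mathbb E R_{m,m'}^2\le C\Big(\mathbb Ey_m^2+\alpha_m+\sum_{k\ge m}\alpha_k^2\Big). \tag{7}$$

The constants $\bar\alpha>0$ and $C$ depend only on $w$, $B$ and the law of $\zeta_k$.

Thus $x_k$ advances by at least $c\alpha_k^{3/2}$ per step, up to an error whose total is small. Theorem 2 follows by taking $w_j=1$ and $\ell_j=K^{-j}$, with the angle $\varphi$ in the role of $x$ for part 2. For Theorem 3, we let the weights tend to zero so slowly that the iterates complete a turn at each weight.

### 4.3. Proof Outline for Theorems 1 and 4

We group the steps into windows of constant duration, as in Tadić (2015) and Qiu et al. (2024). For Theorem 1, we use the KL inequality only on windows where the excess loss exceeds the energy of all future noise. The other windows are bounded directly. For Theorem 4(1), we subtract a Newton step from the iterate. The increment of the corrected iterate over a window is a martingale term plus a remainder of order $\alpha^{(1+\beta)/2}$. For Theorem 4(2), unbiased rounding keeps the iterate at points where the ratchet pushes forward.

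## 5. Conclusion

We have determined which nonincreasing Robbins–Monro stepsizes guarantee iterate convergence of SGD on smooth PL functions, at each Hölder regularity of the Hessian. The restriction $\gamma>2/3$ in earlier analyses reflects an actual drift of the iterates along the minimizers.

Two questions are not settled here:

- Theorem 2 uses strongly anisotropic noise. For isotropic noise, the diffusion approximation at a fixed stepsize is reversible, and a condition weaker than (2) may suffice.
- For $0<\beta<1$, Theorem 4 is sharp under Assumption 2. We do not know the threshold for additive i.i.d. noise.

## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16(2).

Bertsekas DP, Tsitsiklis JN (2000) Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10(3).

Bolte J, Sabach S, Teboulle M (2014) Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146.

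Chauwin JF, Ajdari A, Prost J (1994) Force-free motion in asymmetric structures: a mechanism without diffusive steps. *Europhys. Lett.* 27(6).

Chzhen E, Schechtman S (2026) On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

Dereich S, Kassing S (2021) Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

Dereich S, Kassing S (2022) Cooling down stochastic differential equations: almost sure convergence. *Stochastic Process. Appl.* 152.

Fehrman B, Gess B, Jentzen A (2020) Convergence rates for the stochastic gradient descent method for non-convex objective functions. *J. Mach. Learn. Res.* 21.

Karimi H, Nutini J, Schmidt M (2016) Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.

Katzenberger GS (1991) Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19(4).

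Lai L, Song M (2025) On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

Li Z, Wang T, Arora S (2022) What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Liu C, Zhu L, Belkin M (2022) Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59.

Louzi A (2024) Stochastic gradient descent revisited. arXiv:2412.06070.

Qiu J, Ma B, Milzarek A (2024) Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954.

Rebjock Q, Boumal N (2023) Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Reimann P (2002) Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.

Ríos-Zertuche R (2022) Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.* 47(4).

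Robbins H, Monro S (1951) A stochastic approximation method. *Ann. Math. Statist.* 22(3).

Tadić VB (2015) Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125(5).

Zhang Y, Huo D, Chen Y, Xie Q (2024) Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

## A. Additional Related Work

**Results under Łojasiewicz-type conditions.** Dereich and Kassing (2021) and Qiu et al. (2024) also cover momentum, which we do not consider. Louzi (2024) treats objectives with Hölder gradients. For nonsmooth semialgebraic objectives, Lai and Song (2025) and Chzhen and Schechtman (2026) prove convergence of bounded deterministic subgradient sequences with stepsizes of order $1/k$. Our examples oscillate at infinitely many scales, so they imply nothing about semialgebraic or analytic objectives.

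**Manifolds of minimizers.** Rebjock and Boumal (2023) show that the minimizers of a $C^2$ PL function form a manifold, with a Hessian that is nondegenerate in the normal directions. Our proof of Theorem 4(1) uses this spectral gap. Fehrman et al. (2020) study SGD near such manifolds for smoother objectives. Tracking a projection of the iterate onto the manifold is the method of Katzenberger (1991) and Li et al. (2022). Our Newton correction is an approximate projection that needs only a Hölder Hessian.

## B. Technical Lemmas

**Lemma 1.** There is an absolute constant $\varepsilon\in(0,1/(100C_0)]$ such that, for all scales and weights, the three objectives of Section 4.1 are $2$-smooth and PL with $\mu=1/2$ and $f^*=0$. Each satisfies $\partial_yf=a(\theta)y$ with $a(\theta)\in[0.99,1.01]$, and $f_{\rm disk}$ is coercive. If $w_j\to0$, then $f_{\rm plane}$ is $C^2$. If $w_j=\ell_j^\beta$, its Hessian is $\beta$-Hölder.

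*Proof.* The derivatives of $r$ and $\varphi$ of orders one to three are bounded on $\{r\ge1/4\}$. Hence $\chi(r)g(\varphi,y)$ satisfies (4) with another absolute constant. Both perturbations are therefore $C^1$, with gradient zero on $\{y=0\}$ and with a bounded Hessian on either side of that set. For small $\varepsilon$, they are $1$-smooth after multiplication by $\varepsilon$. The remaining part of each objective is half the squared distance to a convex set, which is $1$-smooth.

By (4), $\varepsilon|g|\le0.01y^2$ and $\varepsilon|\partial_yg|\le0.01|y|$. This gives the claims about $a$, $f^*$ and coercivity. For $r\ge1$ we have $\partial_rf_{\rm disk}=r-1$. Hence

$$\|\nabla f_{\rm disk}\|^2\ge0.98y^2+(r-1)_+^2\ge f_{\rm disk}.$$

The same bound without the radial term applies to the other two objectives.

If $w_j\to0$, the Hessian of the perturbation tends to zero uniformly as $y\to0$, so $f_{\rm plane}$ is $C^2$. If $w_j=\ell_j^\beta$, the second and third derivatives of the perturbation are $\mathcal O(|y|^\beta)$ and $\mathcal O(|y|^{\beta-1})$. For two points at distance at least $\frac12\max(|y|,|y'|)$, the first bound gives the Hölder estimate. For closer points, integrate the second bound along the segment joining them. ∎

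For the next lemma, let $f$ be $L$-smooth and put $h=1/(20L)$. Choose $k_0$ with $\alpha_{k_0}\le h$, and split the later steps into consecutive windows $[k_m,k_{m+1})$ of duration $h_m\in[h,2h]$. Define $u_m=\theta_{k_m}$ and

$$d_m=\|\nabla f(u_m)\|,\qquad s_m=\max_{k_m\le k\le k_{m+1}}\Big\|\sum_{i=k_m}^{k-1}\alpha_i\xi_i\Big\|,\qquad\Delta_m=\max_{k_m\le k\le k_{m+1}}\|\theta_k-u_m\|.$$

**Lemma 2.** The following hold.

1. $\Delta_m\le C(d_m+s_m)$, and $f(u_{m+1})\le f(u_m)-\frac h4d_m^2+C_1s_m^2$ for a constant $C_1$.
2. $\mathbb Es_m^2\le C\alpha_{k_m}$, and $h\sum_{m\ge1}\alpha_{k_m}^q\le\sum_k\alpha_k^{1+q}$ for all $q>0$.
3. If $f$ is PL, $\beta\in[0,1]$ and $\sum_k\alpha_k^{(3+\beta)/2}<\infty$, then $\sum_m(d_m+s_m)^{1+\beta}<\infty$ almost surely.

*Proof.* Summing (1) gives $\Delta_m\le2h(d_m+L\Delta_m)+s_m$, so $\Delta_m\le\frac{10}9(2hd_m+s_m)$. It also gives

$$\|u_{m+1}-u_m+h_m\nabla f(u_m)\|\le\Delta_m/10+s_m.$$

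By smoothness,

$$f(u_{m+1})-f(u_m)\le-hd_m^2+d_m\Big(\frac{\Delta_m}{10}+s_m\Big)+\frac L2\Delta_m^2\le-\frac h2d_m^2+2d_ms_m+2Ls_m^2.$$

Young's inequality proves part 1. Part 2 follows from Doob's inequality and the monotonicity of the stepsizes.

For part 3, put $q=(1+\beta)/2\le1$ and $v_m=f(u_m)-f^*$. Part 1 and the PL inequality give

$$v_{m+1}^q\le(1-h\mu/2)^qv_m^q+C_1^qs_m^{2q}.$$

By part 2 and Jensen's inequality, $\sum_m\mathbb Es_m^{2q}<\infty$. Hence $\sum_mv_m^q<\infty$ almost surely, and we conclude using $d_m^2\le2Lv_m$. ∎

## C. Proof of Theorem 1

By Lemma 2(2), $\sum_ms_m<\infty$ almost surely. It suffices to prove that $\sum_md_m<\infty$. Indeed, we then have $\sum_m\Delta_m<\infty$, so the iterates converge, and the limit is critical because $d_m\to0$. For PL functions, this is Lemma 2(3) with $\beta=0$.

For KL functions, work on the event that the iterates are bounded. Let $E_m=C_1\sum_{i\ge m}s_i^2$, which tends to zero. By Lemma 2(1), $f(u_m)+E_m$ decreases to a finite limit $f_\infty$. Thus $V_m=f(u_m)-f_\infty+E_m$ satisfies

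$$V_m\downarrow0,\qquad V_m-V_{m+1}\ge\tfrac h4d_m^2. \tag{8}$$

The limit points of $(u_m)$ form a compact set on which $f=f_\infty$. On a neighborhood of a compact set where $f$ is constant, the KL inequality holds with a single function $\psi$ (Bolte et al. 2014, Lemma 6). We split the large indices $m$ into two classes.

**Case 1: $f(u_m)-f_\infty>E_m$.** Then $0<V_m/2\le f(u_m)-f_\infty$, so $\psi'(V_m/2)\,d_m\ge1$. Concavity and (8) yield

$$\psi(V_m/2)-\psi(V_{m+1}/2)\ge\tfrac h8d_m.$$

The left side is nonnegative for all large $m$ and telescopes. Hence these $d_m$ have a finite sum.

**Case 2: $f(u_m)-f_\infty\le E_m$.** Then $V_m\le2E_m$. Sum (8) starting from the first such index in $[2^j,2^{j+1})$, and apply the Cauchy–Schwarz inequality. The indices of this class in that range contribute at most $(8\cdot2^jE_{2^j}/h)^{1/2}$ to $\sum_md_m$. Writing $A_m=\alpha_{k_m}$, we obtain

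$$\sum_j\mathbb E\,(2^jE_{2^j})^{1/2}\le C\sum_j2^{j/2}\sum_{i\ge j}(2^iA_{2^i})^{1/2}\le C\sum_i2^iA_{2^i}^{1/2}\le C\sum_{m\ge1}A_m^{1/2}.$$

The last series is finite by (2) and Lemma 2(2). Hence these $d_m$ also have an almost surely finite sum. ∎

## D. Proof of Proposition 1

Let $\tau=\sqrt K$, where $K$ is chosen in Lemmas 3 and 4. Starting at $m$, divide the steps into *rounds*, each ending as soon as its duration reaches $\tau$. A *block* consists of $N$ consecutive rounds, where $N$ is chosen below. Its duration is at most $T=N(\tau+1)$. We consider only blocks that start no later than $m'$.

Fix a block. Let $\alpha$ be its first stepsize and $\ell\in[\sqrt\alpha,K\sqrt\alpha)$ the corresponding tuned scale. Put $Y_k=y_k/\ell$. Define a comparison sequence, started at the initial value of $x_k/\ell$ in the block, by

$$X_{k+1}=X_k+\alpha_k\lambda_kF(X_k,Y_k),\qquad F(X,Y)=-\ell^{-1}\partial_xg(\ell X,\ell Y).$$

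It is driven by the actual $y_k$ but omits the errors $e_k$. We measure its progress by

$$\Phi_k=\lfloor X_k/\pi\rfloor-8\tau\,(|Y_k|-K/4)_+.$$

Within a round, renumber the steps from zero and set

$$t_k=\sum_{i<k}\alpha_i,\qquad W_k=\ell^{-1}\sum_{i<k}\alpha_i\zeta_i,\qquad\omega=\max_k|W_k|,\qquad\mathcal A_v=\Big\{\max_k|W_k-vt_k|<0.1\Big\}.$$

The maxima include the endpoint of the round. The next two lemmas are proved in Sections D.1 and D.2.

**Lemma 3.** Let $K$ be sufficiently large in terms of $w$. Let $v=2.5$ if $\lfloor X_0/\pi\rfloor$ is even and $v=6.5$ otherwise. On every sample path, the increment of $\Phi$ over the round is at least

$$\mathbb 1(\mathcal A_v)-35\tau\omega\,\mathbb 1(\omega\ge K/16).$$

**Lemma 4.** For every sufficiently large $K$, there is $p>0$, depending only on $K$, with the following property. There are $\bar\alpha,\eta\in(0,1)$, depending also on the law of $\zeta_k$, such that if $\alpha\le\bar\alpha$ and all stepsizes of the round lie in $[(1-\eta)\alpha,\alpha]$, then

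$$\mathbb P(\mathcal A_v)-35\tau\,\mathbb E[\omega\,\mathbb 1(\omega\ge K/16)]\ge p,\qquad v\in\{2.5,\,6.5\}.$$

Fix such a $K$, and set $N=\lceil2/p\rceil$, $\delta_1=e^{-T}/(3\sqrt T)$ and $c=1/T$. These constants depend only on $w$.

**Step 1: One block.** Let $\mathbb E'$ denote expectation conditional on the past at the start of the block. Let $Z$ be the largest absolute partial sum of the $e_k$ in the block. By (6) and Doob's inequality, after decreasing $\bar\alpha$,

$$(\mathbb E'Z^2)^{1/2}\le2(\delta_1^2T\alpha+BT\alpha^3)^{1/2}+BT\alpha\le e^{-T}\sqrt\alpha.$$

Since $\lambda_k\partial_xg$ is $1$-Lipschitz in $x$, Gronwall's inequality gives $|x_k-\ell X_k|\le e^TZ$.

Put $P(y)=8\pi\tau(|y|-K\ell/4)_+$ and

$$D=x_{\rm end}-x_{\rm start}-P(y_{\rm end})+P(y_{\rm start}).$$

Then

$$D\ge\pi\ell\,(\Phi_{\rm end}-\Phi_{\rm start}-1)-e^TZ.$$

Let $\alpha'$ be the first stepsize after the block. Suppose first that $\alpha'\ge(1-\eta)\alpha$. In each round, $v$ is determined by the past and $W$ is independent of the past. Lemmas 3 and 4 therefore give

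$$\mathbb E'D\ge\pi\ell(Np-1)-\sqrt\alpha\ge\sqrt\alpha.$$

Otherwise, Lemma 3 and the bound $\mathbb E\omega^2\le4(\tau+1)$ give $\mathbb E'D\ge-C\sqrt\alpha$, while $\sqrt\alpha\le C(\sqrt\alpha-\sqrt{\alpha'})$. In both cases,

$$\mathbb E'D\ge\sqrt\alpha-C(\sqrt\alpha-\sqrt{\alpha'}). \tag{9}$$

**Step 2: Fluctuations.** Let $M$ be the maximum of $|x_k-x_{\rm start}|+|y_k|$ over the block, including its endpoint. Then $|D|\le CM$. We also have

$$|x_k-x_{\rm start}|\le T\max_i|y_i|+Z.$$

Summation by parts, as in (13) below, bounds $\max_i|y_i|$ by $|y_{\rm start}|$ plus twice the largest absolute partial sum of the $\alpha_i\zeta_i$. Hence $\mathbb EM^2\le C(\mathbb Ey_{\rm start}^2+\alpha)$. Moreover, (5) gives

$$\mathbb Ey_{k+1}^2\le(1-\alpha_k)\,\mathbb Ey_k^2+\alpha_k^2, \tag{10}$$

so $\mathbb Ey_{\rm end}^2\le\frac12\mathbb Ey_{\rm start}^2+T\alpha$.

Index the blocks by $i$, with first stepsizes $\alpha_{(i)}$ and scales $\ell_{(i)}$. Each block has duration at least one, so $\sum_i\alpha_{(i)}\le\alpha_m+\sum_{k\ge m}\alpha_k^2$. Therefore

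$$\sum_i\mathbb EM_i^2\le C\Big(\mathbb Ey_m^2+\alpha_m+\sum_{k\ge m}\alpha_k^2\Big). \tag{11}$$

**Step 3: Summation over blocks.** The last term of (9) telescopes. The terms involving $P$ also telescope, apart from changes of scale. The scales $\ell_{(i)}$ are nonincreasing, and a change of scale alters $P$ by at most $C(\ell_{(i)}-\ell_{(i+1)})$. These changes total at most $C\sqrt{\alpha_m}$.

Block $i$ contributes at most $T\sqrt{\alpha_{(i)}}$ to the sum $S$. Incomplete blocks at the two ends of an interval, and the two boundary values of $P$, cost at most $C(\sqrt{\alpha_m}+\sup_iM_i)$. It follows that

$$0\le R_{m,m'}\le C\sqrt{\alpha_m}+C\sup_iM_i+2\sup_n\Big|\sum_{i\le n}(D_i-\mathbb E'D_i)\Big|.$$

The last sum is a martingale. Doob's inequality and (11) now give (7). ∎

### D.1. Proof of Lemma 3

Let $\Pi_{i,k}=\prod_{l=i}^{k-1}(1-\alpha_la_l)$. Then

$$Y_k=\Pi_{0,k}Y_0+\sum_{i<k}\Pi_{i+1,k}(W_{i+1}-W_i). \tag{12}$$

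The coefficients $\Pi_{i+1,k}$ lie in $[0,1]$ and increase with $i$. Summation by parts gives

$$|Y_k|\le e^{-t_k/2}|Y_0|+2\omega. \tag{13}$$

We record three facts.

*(a) If $|Y_0|+2\omega\le K$, then $\lfloor X_k/\pi\rfloor$ is nondecreasing.* Here $|Y_k|\le K$, so only scales $\ell_j\le\ell$ contribute to $F$. For these scales $\ell/\ell_j$ is an integer, so (3) gives $F(n\pi,Y_k)\ge0$ for all $n\in\mathbb Z$. The map $X\mapsto X+\alpha_k\lambda_kF(X,Y_k)$ is increasing, because $\lambda_k|\partial_XF|\le0.04$. It therefore maps $[n\pi,\infty)$ into itself.

*(b) If in addition $|Y_0|\le K/2$ and $\mathcal A_v$ occurs, then $\lfloor X_k/\pi\rfloor$ increases during the round.* Note that $\sum_{i<k}\Pi_{i+1,k}\alpha_ia_i=1-\Pi_{0,k}$. In (12), write $W_i=vt_i+(W_i-vt_i)$ and sum the second part by parts. This gives

$$|Y_k-v|\le(K/2+7)e^{-t_k/2}+0.07+0.2.$$

For large $K$, the right side is at most $1/2$ whenever $t_k\ge\tau/2$. Let $n=\lfloor X_0/\pi\rfloor$, and suppose that $X_k$ stays in $[n\pi,(n+1)\pi)$. By (3) and the choice of $v$, we then have $F(X_k,Y_k)\ge w$ at all steps with $t_k\ge\tau/2$. These steps move $X$ forward by at least $w\varepsilon(\tau/2-1)/4$. This exceeds $\pi$ for large $K$, a contradiction.

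*(c) In all cases, $\lfloor X_k/\pi\rfloor$ drops by at most $\tau(|Y_0|+2\omega)$.* By (a), we may assume that $|Y_0|+2\omega>K$. Since $\lambda_k|F|\le0.04|Y_k|$, the drop is at most $1+0.04(\tau+1)(|Y_0|+2\omega)$, which implies the claim.

Take $K$ large enough that $e^{-\tau/2}\le1/8$, so that $|Y_{\rm end}|\le|Y_0|/8+2\omega$. Write $\Delta\Phi$ for the increment of $\Phi$.

**Case 1: $\omega<K/16$ and $|Y_0|\le K/2$.** Then $|Y_{\rm end}|\le K/4$, so (a) and (b) give $\Delta\Phi\ge\mathbb 1(\mathcal A_v)$.

**Case 2: $\omega<K/16$ and $|Y_0|>K/2$.** The subtracted term in $\Phi$ is at least $4\tau|Y_0|$ at the start and at most $\tau|Y_0|$ at the end. By (c), $\Delta\Phi\ge3\tau|Y_0|-2\tau|Y_0|\ge1$.

**Case 3: $\omega\ge K/16$.** By (c),

$$\Delta\Phi\ge8\tau(|Y_0|-K/4)_+-2\tau|Y_0|-18\tau\omega\ge-\tau K/2-18\tau\omega\ge-26\tau\omega\ge1-35\tau\omega.$$

This completes the proof. ∎

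### D.2. Proof of Lemma 4

Put $\rho=\sqrt\alpha/\ell\in[1/K,1]$. First replace $W$ by $\rho\mathsf B$, where $\mathsf B$ is a standard Brownian motion on $[0,\tau]$. The Cameron–Martin formula, symmetry and the Brownian small-ball estimate give

$$\mathbb P\Big(\sup_t|\rho\mathsf B_t-vt|<0.1\Big)\ge e^{-v^2\tau/(2\rho^2)}\,\mathbb P\Big(\sup_t|\mathsf B_t|<0.1\Big)\ge e^{-C_2\sqrt K/\rho^2},$$

where $C_2$ is an absolute constant. Let $\omega_*=\sup_t|\rho\mathsf B_t|$. The Cauchy–Schwarz inequality, Doob's inequality and the reflection principle give

$$35\tau\,\mathbb E[\omega_*\mathbb 1(\omega_*\ge K/16)]\le140K^{3/4}e^{-K^{3/2}/(1024\rho^2)}.$$

For large $K$, the second bound is at most half of the first, simultaneously for all $\rho\le1$. Their difference is then at least $2p$, where $p=\frac14e^{-C_2K^{5/2}}$.

Suppose that the lemma fails for this $p$. Then it fails along a sequence of rounds with $\alpha\to0$, $\eta\to0$, a fixed $v$, and $\rho\to\rho_*\in[1/K,1]$. Along this sequence, the durations tend to $\tau$ and the coefficients $\alpha_i/\ell\le\sqrt\alpha$ tend to zero. Moreover, $\operatorname{Var}(W_k)-\rho_*^2t_k\to0$ uniformly in $k$. By the Lindeberg form of Donsker's theorem, the interpolated process $W$ converges in law to $\rho_*\mathsf B$.

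The tube defining $\mathcal A_v$ is open, the function $\omega\mapsto\omega\mathbb 1(\omega\ge K/16)$ is upper semicontinuous, and $\mathbb E\omega^2\le4(\tau+1)$. By the portmanteau theorem and uniform integrability, the expression in the lemma has limit inferior at least $2p$. This is a contradiction. ∎

## E. Proof of Theorem 2 and Corollary 1

Take $K$ from Proposition 1 with $w=1$, and set $\ell_j=K^{-j}$ and $w_j=1$. Then $g$ is $(1,K)$-tuned to every $\alpha\le K^{-2}$. On each objective, Lemma 1 gives

$$\mathbb E[f(\theta_{k+1})\mid\mathcal F_k]\le(1-\alpha_k/2)f(\theta_k)+C\alpha_k^2.$$

By the Robbins–Siegmund theorem, $f(\theta_k)\to0$ almost surely. The last coordinate $y_k$ satisfies (5), where $-\zeta_k$ is the last coordinate of $\xi_k$. By (10), $\mathbb Ey_k^2$ is bounded by a sequence that tends to zero and does not depend on $g$.

### E.1. The Line

On $f_{\rm line}$, the first coordinate satisfies (5) with $\lambda_k=\varepsilon$ and $e_k=-\alpha_k\xi_k^{(1)}$. Condition (6) holds if $\delta\le\delta_1$. By Proposition 1, $R_{m,\infty}<\infty$ almost surely for large $m$. Hence $S_n\to\infty$ implies $x_n\to\infty$, which proves part 1.

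### E.2. The Disk

Identify $z$ with a complex number, and let $e_r$ and $e_\varphi$ be the radial and angular unit vectors, chosen arbitrarily at $z=0$. Let $\mathcal E=\{r_k\ge1/2\text{ for all }k\}$.

**The radius.** Let $I_k=\sum_{i<k}\alpha_i\langle\xi_i,e_r(z_i)\rangle$. This martingale converges, and its variance is at most $\delta^2\sum_i\alpha_i^2$. When $r_k\ge1/2$,

$$0\le r_{k+1}-\big[r_k-\alpha_k(r_k-1)_+-(I_{k+1}-I_k)\big]\le|z_{k+1}-z_k|^2. \tag{14}$$

In particular, $r_{k+1}\ge\min(r_k,1)-(I_{k+1}-I_k)$. On the event $\sup_k|I_k|\le1/4$, induction gives

$$r_k\ge1-\max_{i\le k}(I_k-I_i)\ge1/2.$$

By Kolmogorov's inequality, $\mathbb P(\mathcal E)\ge1-16\delta^2\sum_k\alpha_k^2$.

Since $f(\theta_k)\to0$, the iterates are bounded, $y_k\to0$ and $\limsup_kr_k\le1$. Consequently, $\sum_k|z_{k+1}-z_k|^2<\infty$ almost surely. On $\mathcal E$, (14) expresses $r_k$ as a convergent sequence minus a nondecreasing one. Since $r_k$ is bounded, it converges to some $r_\infty\in[1/2,1]$.

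**The angle.** When $z_k\ne0$, put $q_k=(z_{k+1}-z_k)/z_k$. Lift the angle by $\varphi_{k+1}=\varphi_k+\operatorname{Arg}(1+q_k)$, with $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$. After a visit to $z=0$, use the principal angle. If $r_k\in[1/2,2]$, define

$$\lambda_k=\varepsilon/r_k^2,\qquad e_k=\operatorname{Arg}(1+q_k)-\operatorname{Im}\bar q_k,\qquad\text{where }\bar q_k=\mathbb E[q_k\mid\mathcal F_k].$$

Otherwise set $\lambda_k=\varepsilon$ and $e_k=0$.

In the first case, $\operatorname{Im}\bar q_k=-\alpha_k\lambda_k\partial_xg(\varphi_k,y_k)$, so $\varphi_k$ obeys (5). We also have $|\bar q_k|\le C\alpha_k$ and $\mathbb E[|q_k-\bar q_k|^2\mid\mathcal F_k]\le4\delta^2\alpha_k^2$. For all complex $q$ and $\bar q$,

$$|\operatorname{Arg}(1+q)-\operatorname{Im}q|\le C\min(|q|,|q|^2)\le C'(|\bar q|^2+|q-\bar q|).$$

For $\delta\le1$, it follows that

$$|\mathbb E[e_k\mid\mathcal F_k]|\le C\alpha_k^2,\qquad\mathbb E[e_k^2\mid\mathcal F_k]\le C(\delta^2\alpha_k^2+\alpha_k^4),$$

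with absolute constants. Thus (6) holds once $\delta_0$ is small enough.

For each large $m$, define $x^{(m)}_k$ for $k\ge m$ by (5), with these $\lambda_k$ and $e_k$ and with $x_m^{(m)}=\varphi_m$. By Proposition 1, all of these countably many sequences tend to infinity almost surely. On $\mathcal E$, we have $r_k\in[1/2,2]$ for all large $k$, so $\varphi_k$ eventually coincides with one of them.

Therefore, almost surely on $\mathcal E$, $\varphi_k\to\infty$ while $\varphi_{k+1}-\varphi_k\to0$. The limit points form the circle $\{r=r_\infty,\ y=0\}$. ∎

### E.3. Proof of Corollary 1

The limit exists by Theorem 1. On a smooth PL function, $v_k=\mathbb E[f(\theta_k)-f^*]$ satisfies $v_{k+1}\le(1-\mu\alpha_k)v_k+C\alpha_k^2$ for large $k$. Since $\gamma<1$, induction gives $v_k\in\mathcal O(\alpha_k)$. Hence

$$\mathbb E\|\theta_k-\theta_\infty\|\le\sum_{i\ge k}\alpha_i\sqrt{2Lv_i}+\sigma\Big(\sum_{i\ge k}\alpha_i^2\Big)^{1/2}\in\mathcal O(k^{1-3\gamma/2}).$$

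On $f_{\rm line}$, (7) and (10) give $\mathbb ER_{m,\infty}^2\in\mathcal O(m^{1-2\gamma})$. Thus

$$\mathbb E\big(m^{3\gamma/2-1}R_{m,\infty}\big)^2\in\mathcal O(m^{\gamma-1}),$$

which is summable along $m=2^j$. Since $R_{m,\infty}$ is nonincreasing in $m$, it is almost surely $o(m^{1-3\gamma/2})$. The lower bound follows from $x_\infty-x_m\ge c\sum_{k\ge m}\alpha_k^{3/2}-R_{m,\infty}$. ∎

## F. Proof of Theorem 3

We use $f_{\rm plane}$ and choose the scales in stages. Start with $w_1=1$ and an admissible $\ell_1$ such that $\ell_1^2\sum_k\alpha_k^2\le1$.

There is no horizontal noise, and the horizontal gradient is purely angular for $r\ge1$. Hence $r_k^2\le r_{k+1}^2\le r_k^2+\ell_1^2\alpha_k^2$. Whatever the later scales are, $r_k$ stays in $[1,2]$ and converges. As in Section E, $y_k\to0$, and the angle satisfies (5) and (6) with an absolute constant $B$ and any $\delta_1>0$.

At stage $n$, let $K_n$, $c_n$ and $\bar\alpha_n$ be the constants of Proposition 1 for $w=1/n$. Let $\ell_*$ be the smallest scale chosen so far. We make three choices.

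1. Choose $m_n\ge n$ so large that $\alpha_{m_n}\le\bar\alpha_n$, $K_n\sqrt{\alpha_{m_n}}\le\ell_*$, and the right side of (7) is at most $2^{-n}$. This is possible before the remaining scales are known, because our bounds on $C$ and $\mathbb Ey_m^2$ do not depend on $g$.
2. Choose $m_n'$ with $c_n(S_{m_n'}-S_{m_n})\ge2\pi+1$.
3. Append the scales $\ell_*/K_n,\ \ell_*/K_n^2,\ldots$, each with weight $1/n$, until one falls below $\sqrt{\alpha_{m_n'}}$.

The resulting $g$ is $(1/n,K_n)$-tuned to $\alpha_k$ for all $k\in[m_n,m_n']$. By Proposition 1 and Chebyshev's inequality,

$$\mathbb P(\varphi_{m_n'}-\varphi_{m_n}<2\pi)\le2^{-n}.$$

By the Borel–Cantelli lemma, the iterates almost surely make full turns at arbitrarily late times. Their steps tend to zero, so the limit points form a circle. Since $w_j\to0$, the objective is $C^2$ by Lemma 1. ∎

## G. Proof of Theorem 4

### G.1. Convergence

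Let $A(\theta)$ be obtained by applying the function $\lambda\mapsto\lambda/\max(\lambda^2,\mu^2)$ to the eigenvalues of $\nabla^2f(\theta)$. Define

$$Q(\theta)=I-A(\theta)\nabla^2f(\theta),\qquad\Psi(\theta)=\theta-A(\theta)\nabla f(\theta).$$

A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Hence $A$ and $Q$ are bounded and $\beta$-Hölder. We claim that

$$\|Q(\theta)\nabla f(\theta)\|\le C\|\nabla f(\theta)\|^{1+\beta}. \tag{15}$$

Let $\theta^*$ be a minimizer nearest to $\theta$, and let $H=\nabla^2f(\theta^*)$. Smooth PL functions satisfy the error bound $\|\theta-\theta^*\|\le C\|\nabla f(\theta)\|$ (Karimi et al. 2016, Theorem 2). Expanding the PL inequality at $\theta^*$ along an eigenvector of $H$ shows that its eigenvalue satisfies $\lambda^2\ge\mu\lambda\ge0$. The spectrum of $H$ therefore lies in $\{0\}\cup[\mu,L]$, and $Q(\theta^*)H=0$. Now (15) follows from

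$$\nabla f(\theta)=H(\theta-\theta^*)+\mathcal O(\|\theta-\theta^*\|^{1+\beta})$$

and the Hölder continuity of $Q$.

We use the windows of Lemma 2 and put $\kappa_m=d_m+s_m$. Throughout window $m$, both $\|\theta_k-u_m\|$ and $\|\nabla f(\theta_k)\|$ are at most $C\kappa_m$. Taylor's formula and the Hölder continuity of $A$ give

$$\Psi(u_{m+1})-\Psi(u_m)=Q(u_m)(u_{m+1}-u_m)+\mathcal O(\kappa_m^{1+\beta}).$$

By (15) and the Hölder continuity of $Q$, we have $\|Q(u_m)\nabla f(\theta_k)\|\le C\kappa_m^{1+\beta}$ in the window. Therefore

$$\Psi(u_{m+1})-\Psi(u_m)=-\sum_{k=k_m}^{k_{m+1}-1}\alpha_kQ(u_m)\xi_k+\mathcal O(\kappa_m^{1+\beta}).$$

The first terms sum to an $L^2$-bounded martingale, and the remainders are summable by Lemma 2(3). So $\Psi(u_m)$ converges almost surely. Since $\kappa_m\to0$, the iterates converge to the same limit, which is a minimizer. ∎

### G.2. Nonconvergence

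Use $f_{\rm plane}$ with $\ell_j=9^{-j}$ and $w_j=\ell_j^\beta$. Put $J_k=-\partial_xg(\varphi_k,y_k)$. For $r_k\ge1$, a noiseless step is

$$y_{k+1}=(1-\alpha_ka_k)y_k,\qquad z_{k+1}=z_k+(\alpha_k\varepsilon J_k/r_k)\,e_\varphi. \tag{16}$$

**The noise.** Call step $k$ *holding* if $0<|y_k|\le\sqrt{\alpha_k}$ and $J_k\ge|y_k|^{1+\beta}/100$, and *free* otherwise. Free steps use no noise. At a holding step, $|y_k|\in[\ell,8\ell]$ for a unique scale $\ell$, and we make two independent random choices:

- With probability $\alpha_ka_k/2$, set $y_{k+1}=-y_k$. Otherwise set $y_{k+1}=y_k$.
- With probability $p_k=\alpha_k\varepsilon J_k/(r_k^2\tan2\pi\ell)$, set $z_{k+1}=z_k+r_k\tan(2\pi\ell)\,e_\varphi$. Otherwise set $z_{k+1}=z_k$.

The radius never decreases, so $r_k\ge1$. We have $\varepsilon J_k\le0.01|y_k|$ and $2\pi\ell\le\tan2\pi\ell\le8\ell$, so $p_k<1$. The conditional mean of a holding step is (16). Its conditional variance is at most

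$$2\alpha_ka_ky_k^2+\alpha_k\varepsilon J_k\tan2\pi\ell\le4\alpha_k^2.$$

Thus the process has the form (1), and Assumption 2 holds with $\sigma^2=4$.

A holding step changes $\varphi$ by $0$ or $2\pi\ell$, so it preserves both $|y|$ and $J$. For both kinds of step, $\mathbb E[r_{k+1}^2-r_k^2\mid\mathcal F_k]\le\alpha_k^2$. Hence $r_k$ converges to a finite limit almost surely.

The sequence $|y_k|$ is nonincreasing and satisfies $|y_{k+1}|\ge|y_k|/3$. It tends to zero, since otherwise all late steps would be free, and (16) would give a contradiction.

**A lower bound on $|y_k|$.** We claim that $|y_k|\ge\sqrt{\alpha_k}/81$ for all large $k$. Suppose that this fails at a large $k$. Let $\ell$ be the smallest scale exceeding $|y_k|$, so that $8\ell<\sqrt{\alpha_k}$. Consider the earlier steps $i$ with $|y_i|\in[\ell,8\ell]$.

If one of them were holding, every subsequent step up to $k$ would also be holding, because the stepsizes are nonincreasing. This would contradict $|y_k|<\ell$. So all of these steps are free, and their total duration is at most $3$.

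Since $k$ is large, $\ell$ is small. The band is therefore entered and crossed at late times, with small stepsizes. Thus $|y_i|/\ell$ visits both $[6,7]$ and $[2,3]$, while $\varphi_i/\ell$ changes by only $\mathcal O(\ell^\beta)$. By (3), $\max(F_+,F_-)\ge1$ everywhere. At one of the two visits we therefore have

$$J_i\ge\ell^{1+\beta}/2\ge|y_i|^{1+\beta}/100.$$

That step is holding, a contradiction.

**The angle.** The claim gives $\sum_k\alpha_k|y_k|^{1+\beta}=\infty$. By (16), the sum of $\alpha_k|y_k|$ over free steps is at most $1/0.99$. Free steps therefore change $\varphi$ by a finite total amount, and the sum of $\alpha_k|y_k|^{1+\beta}$ over holding steps is infinite.

At a holding step, the increment of $\varphi$ lies in $[0,1]$ and has conditional mean

$$2\pi\ell\,p_k\ge\frac{\varepsilon\,\alpha_k|y_k|^{1+\beta}}{200\,r_k^2}.$$

These means have an infinite sum. By the conditional Borel–Cantelli lemma for bounded nonnegative variables, $\varphi_k\to\infty$ almost surely. The increments of $\varphi_k$ tend to zero, $r_k$ converges, and $y_k\to0$. The limit points therefore form a circle of radius at least $1$. ∎
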